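\documentclass[a4paper,12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[mathscr]{eucal}
\usepackage[top=3cm, bottom=3cm, left=2.3cm, right=2.3cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\D}{\mathscr{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Det}{Det}

\begin{document}

\title[A short proof of the Luk\'acs--Olkin--Rubin theorem with densities]
{A short proof of the Luk\'acs--Olkin--Rubin theorem\\ for densities on irreducible symmetric cones}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $X$ and $Y$ be independent random variables with strictly positive measurable densities on an
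irreducible symmetric cone. If $X+Y$ is independent of the quotient $(X+Y)^{-1/2}X(X+Y)^{-1/2}$,
then $X$ and $Y$ have Wishart distributions with a common scale parameter. We give a short proof of
this known theorem, valid in every rank. After an elementary smoothing step, it consists of one
differentiation, three substitutions and the symmetry of a Hessian. A separate argument shows that
the positivity of the densities need not be assumed.
\end{abstract}

\maketitle

\section{Introduction and preliminaries}

This note concerns a multivariate form of the following characterization of the gamma
distribution, proved in \cite{Luk55}.

\begin{thm}[Luk\'acs]
Let $X$ and $Y$ be independent, positive and non-degenerate. Then $X+Y$ and $X/(X+Y)$ are
independent exactly when $X$ and $Y$ are gamma variables with a common scale parameter.
\end{thm}

Olkin and Rubin \cite{OlkRub62} obtained an analogue for positive definite matrices, and Casalis and
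Letac \cite{CasLet96} one for symmetric cones. Both assume that the law of the quotient is invariant
under a group of automorphisms. For real matrices and the quotient $(X+Y)^{-1/2}X(X+Y)^{-1/2}$,
Bobecka and Weso{\l}owski \cite{BobWes02} replaced invariance by the existence of strictly positive,
twice differentiable densities. Ko{\l}odziejek \cite{Kol13} used Gleason's theorem to treat strictly
positive continuous densities on the non-octonion irreducible cones of rank greater than $2$. The
version with strictly positive measurable densities, in rank greater than $2$, is the main theorem
of Gselmann \cite{Gse13}.

The shortest earlier route to this version that we know has three parts. J\'arai's regularity
theorem \cite{Jar05} makes the densities continuous. Ko{\l}odziejek's argument
\cite[Theorem 3.6]{Kol16} then solves a family of Pexider equations and takes a limit at the vertex
of the cone, which leads to the equation $f(x)+f(y)=f(x^{1/2}yx^{1/2})$. That equation is solved in
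\cite[Theorem 3.4]{Kol15} through the Peirce decomposition and an explicit computation in
subalgebras of rank two. (These papers give more in other directions: \cite{Kol16} covers other
quotients, and \cite{Kol15} needs no regularity.)

Our aim is to prove the theorem without any of these results. We show directly that the logarithms of
the densities are smooth, and differentiate their functional equation once. Three substitutions then
show that their gradients have the form $\lambda+x^{-1/2}mx^{-1/2}$, and the symmetry of a Hessian
forces $m$ to be a multiple of the identity. The outcome, Theorem \ref{main}, covers strictly
positive measurable densities on every irreducible symmetric cone. The half-line, the Lorentz cones
and the octonion cone need no separate treatment.

Several ingredients are borrowed. Differentiating the equation is the method of \cite{BobWes02}. As
we recall it, that paper also evaluates the derivative at a scalar value of the quotient and meets
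the fields $x^{-1/2}mx^{-1/2}$, so we claim no novelty for this step. Comparing the equation with a
dilated copy of itself is taken from Ger, Misiewicz and Weso{\l}owski \cite{GerMisWes13}, and is also
used in \cite{Gse13,Kol13,Kol16}. The smoothing step follows the classical scheme ``measurable, hence
locally bounded, hence smooth'', for which see \cite{Jar05}. Our contribution is the Hessian argument
in Lemma \ref{hessian} and the short reduction to it in Theorem \ref{diff}.

\subsection{Euclidean Jordan algebras}

Throughout, $\E$ is a \emph{simple} Euclidean Jordan algebra, that is, one which is not the direct
sum of two nonzero ideals. It has dimension $n$, rank $r$ and unit $e$. Every $x\in\E$ has $r$ real
eigenvalues, with sum $\tr x$ and product $\det x$. The elements whose eigenvalues are all positive
form an open convex cone $\V$, and the cones obtained in this way are the irreducible symmetric
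cones. We normalize the inner product as $\langle x,y\rangle=\tr(xy)$ and put
\[
 \LL(x)y=xy,\qquad \PP(x)=2\LL(x)^2-\LL(x^2).
\]
For real symmetric matrices the Jordan product is the symmetrized matrix product, and $\PP(x)y$ is
the matrix $xyx$. The determinant of a linear operator is written $\Det$, and ``smooth'' means
$C^\infty$.

We use the following textbook facts, see Faraut and Kor\'anyi
\cite[Chapters II, III and Section VII.1]{FarKor94}.

\begin{itemize}
\item[(J1)] The operators $\LL(x)$ and $\PP(x)$ are self-adjoint, and
$\PP(\PP(x)y)=\PP(x)\PP(y)\PP(x)$. For $w\in\V$, the operator $\PP(w)$ maps $\V$ onto itself, sends
$e$ to $w^2$, and has inverse $\PP(w^{-1})$.

\item[(J2)] The maps $w\mapsto w^2$ and $w\mapsto w^{-1}$ are diffeomorphisms of $\V$, with
differentials $2\LL(w)$ and $-\PP(w)^{-1}$. The gradient of $\ln\det w$ is $w^{-1}$.

\item[(J3)] For $\theta\in\V$ and $p\in\R$, the integral
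\[
 I_p(\theta)=\int_{\V}(\det x)^{p-n/r}\exp(-\langle\theta,x\rangle)\,dx
\]
is finite if and only if $p>n/r-1$, and then $I_p(\theta)=I_p(e)(\det\theta)^{-p}$.
\end{itemize}

For $\theta\in\V$ and $p>n/r-1$, the \emph{Wishart distribution} $\gamma_{p,\theta}$ is the law on
$\V$ whose density is proportional to the integrand in (J3).

\subsection{The sum and the quotient as coordinates}

For $x,y\in\V$ we write
\[
 v=x+y,\qquad u=u(x,y)=\PP(v^{-1/2})x .
\]
Since $\PP(v^{-1/2})v=e$ and $\PP$ is homogeneous of degree two, for $s>0$ we have
\begin{equation}\label{uprop}
 u(y,x)=e-u(x,y),\qquad u(sx,sy)=u(x,y),\qquad u(sx,x)=\frac{s}{s+1}\,e .
\end{equation}
In particular $u$ lies in $\D=\{z\in\V \mid e-z\in\V\}$. The map $(x,y)\mapsto(u,v)$ is a
diffeomorphism of $\V^2$ onto $\D\times\V$, with inverse
\begin{equation}\label{inverse}
 x=\PP(v^{1/2})u,\qquad y=v-x=\PP(v^{1/2})(e-u).
\end{equation}
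The pair $(x,u)$ is a coordinate system as well, by the familiar formula for the geometric mean.

\begin{lemma}\label{coord}
The map $(x,w)\mapsto(x,\PP(w)x)$ is a diffeomorphism of $\V^2$ onto itself. Consequently,
$(x,y)\mapsto(x,u(x,y))$ is a diffeomorphism of $\V^2$ onto an open subset of $\V\times\D$.
\end{lemma}

\begin{proof}
By (J1), $\PP(x^{1/2})\PP(w)x=\PP(x^{1/2})\PP(w)\PP(x^{1/2})e=(\PP(x^{1/2})w)^2$. So for
$x,w,z\in\V$ the relation $z=\PP(w)x$ is equivalent to
$w=\PP(x^{-1/2})\bigl(\PP(x^{1/2})z\bigr)^{1/2}$, and this gives a smooth inverse. For the second
claim, put $w=(x+y)^{-1/2}$.
\end{proof}

\section{The Olkin--Baker functional equation}

The independence condition will lead to the equation
\begin{equation}\label{OB}
 a(x)+b(y)=c(x+y)+d(u(x,y))
\end{equation}
for unknown functions $a,b,c\colon\V\to\R$ and $d\colon\D\to\R$. Its scalar form was proposed by
Olkin \cite{Olk75} and solved by Baker \cite{Bak76}. We first find $a$ and $b$ for differentiable
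solutions, and then show that measurable solutions are smooth.

\subsection{Differentiable solutions}

The simplicity of $\E$ enters through the following lemma.

\begin{lemma}\label{hessian}
Let $m\in\E$, and let $F\colon\V\to\R$ be differentiable with $\nabla F(x)=\PP(x^{-1/2})m$ for all
$x\in\V$. Then $F=k\ln\det+C$ for some $k,C\in\R$.
\end{lemma}

\begin{proof}
Differentiating $ww^{-1}=e$ gives $\LL(w)\PP(w)^{-1}=\LL(w^{-1})$. Hence the function
$G(w)=F(w^2)$ has gradient
\[
 \nabla G(w)=2\LL(w)\PP(w)^{-1}m=2\LL(w^{-1})m=2\LL(m)w^{-1}\qquad(w\in\V).
\]
So $G$ is smooth, and its Hessian is $-2\LL(m)\PP(w)^{-1}$. A Hessian is self-adjoint, and a product
of two self-adjoint operators is self-adjoint only if they commute. Thus $\LL(m)$ commutes with
$\PP(w)$ for every $w\in\V$. Differentiating $\PP(e+tz)=\mathrm{id}+2t\LL(z)+t^2\PP(z)$ at $t=0$, we
see that $\LL(m)$ commutes with $\LL(z)$ for every $z\in\E$.

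The eigenspaces of $\LL(m)$ are therefore ideals, and $\E$ is their direct sum. As $\E$ is simple,
$\LL(m)=k\cdot\mathrm{id}$ for some $k\in\R$. Hence $m=ke$, and
$\nabla F(x)=kx^{-1}=k\nabla\ln\det x$ on the connected set $\V$.
\end{proof}

\begin{thm}\label{diff}
Let $a,b,c,d$ be differentiable and satisfy \eqref{OB} for all $x,y\in\V$. Then there are
$\lambda\in\E$ and $k_1,k_2,C_1,C_2\in\R$ such that, for all $x\in\V$,
\[
 a(x)=\langle\lambda,x\rangle+k_1\ln\det x+C_1,\qquad
 b(x)=\langle\lambda,x\rangle+k_2\ln\det x+C_2 .
\]
\end{thm}

\begin{proof}
When the sum $x+y$ is held fixed, $u$ is a linear function of $x$. Differentiating \eqref{OB} with
the sum fixed, we get
\begin{equation}\label{grad}
 \nabla a(x)-\nabla b(y)=\PP\bigl((x+y)^{-1/2}\bigr)\nabla d(u(x,y)).
\end{equation}
Replacing $(x,y)$ by $(2x,2y)$ halves the right-hand side. Therefore
\[
 2\nabla a(2x)-\nabla a(x)=2\nabla b(2y)-\nabla b(y)\qquad(x,y\in\V),
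\]
so both sides are equal to a constant $\lambda\in\E$. Evaluating \eqref{grad} also at $(x,x)$ and at
$(2x,x)$, and using \eqref{uprop}, we arrive at the linear system
\begin{align*}
 2\nabla a(2x)-\nabla a(x)&=\lambda,\\
 \nabla a(x)-\nabla b(x)&=\PP(x^{-1/2})m_1,\\
 \nabla a(2x)-\nabla b(x)&=\PP(x^{-1/2})m_2,
\end{align*}
where $m_1=\frac12\nabla d(\frac12e)$ and $m_2=\frac13\nabla d(\frac23e)$. Solving it gives
\[
 \nabla a(x)=\lambda+\PP(x^{-1/2})(2m_1-2m_2),\qquad
 \nabla b(x)=\lambda+\PP(x^{-1/2})(m_1-2m_2).
\]
Now apply Lemma \ref{hessian} to $a-\langle\lambda,\cdot\rangle$ and to
$b-\langle\lambda,\cdot\rangle$.
\end{proof}

\subsection{Measurable solutions}

Each of $x,y,u,v$ belongs to a coordinate system on $\V^2$. So if \eqref{OB} holds almost
everywhere, it still does after $a,b,c,d$ are changed on null sets. Also, by \eqref{uprop}, the roles
of $a$ and $b$ can be exchanged if $d(u)$ is replaced by $d(e-u)$.

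\begin{lemma}\label{smooth}
Let $a,b,c,d$ be Lebesgue measurable and satisfy \eqref{OB} for almost all $(x,y)\in\V^2$. Then they
agree almost everywhere with smooth functions that satisfy \eqref{OB} everywhere.
\end{lemma}

\begin{proof}
We use the equation in two forms, each valid almost everywhere:
\begin{align}
 a(x)&=c(x+y)+d(u(x,y))-b(y),\label{forma}\\
 c(v)+d(u)&=a\bigl(\PP(v^{1/2})u\bigr)+b\bigl(\PP(v^{1/2})(e-u)\bigr).\label{formcd}
\end{align}

\emph{Local boundedness.} Let $B\subset\V$ be a closed ball. For $x\in B$, consider the three maps
that send $y\in B$ to $x+y$, to $u(x,y)$ and to $y$. By Lemma \ref{coord} and compactness, they are
injective, their Jacobians are bounded away from zero uniformly in $(x,y)\in B^2$, and their values
lie in fixed compact subsets of $\V$, $\D$ and $\V$. Within these compact sets, the measures of
$\{|c|>N\}$, $\{|d|>N\}$ and $\{|b|>N\}$ tend to zero as $N\to\infty$. Hence there is an $N$ such
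that, for every $x\in B$, all three terms on the right of \eqref{forma} have modulus at most $N$ for
a set of $y\in B$ of positive measure. It follows that $|a|\le3N$ almost everywhere on $B$.

Thus $a$ is locally essentially bounded, and by symmetry so is $b$. By Fubini's theorem we can fix a
$u$ for which \eqref{formcd} holds for almost all $v$, and likewise with $u$ and $v$ exchanged. This
shows that $c$ and $d$ are locally essentially bounded too.

\emph{Smoothness.} Take a smooth function $\varphi$ with compact support in $\V$ and integral $1$.
Multiply \eqref{forma} by $\varphi(y)$, integrate in $y$ and change variables. For almost all $x$,
\[
 a(x)=\int_\V c(v)\varphi(v-x)\,dv+\int_\D d(u)\Phi(x,u)\,du-\int_\V b(y)\varphi(y)\,dy .
\]
Here $\Phi(x,u)=\varphi(y)\,|\Det(\partial y/\partial u)|$, where $y=y(x,u)$ is given by Lemma
\ref{coord}, and $\Phi=0$ outside the open set on which $y(x,u)$ is defined. For $x$ in a closed
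ball, $\Phi$ vanishes off a compact subset of that open set. So $\Phi$ is smooth on $\V\times\D$, and
we may differentiate in $x$ under the integral signs any number of times.

Hence $a$ has a smooth version, and by symmetry so does $b$. Fixing one variable in \eqref{formcd} as
before gives smooth versions of $c$ and $d$. By continuity, these versions satisfy \eqref{OB}
everywhere.
\end{proof}

\section{The main result}

For $r>2$, the following statement is the main theorem of \cite{Gse13}.

\begin{thm}\label{main}
Let $\V$ be an irreducible symmetric cone of dimension $n$ and rank $r\ge1$. Let $X$ and $Y$ be
independent random variables in $\V$ with strictly positive, Lebesgue measurable densities. If
\[
 V=X+Y\qquad\text{and}\qquad U=\PP\bigl((X+Y)^{-1/2}\bigr)X
\]
are independent, then $X\sim\gamma_{p_1,\theta}$ and $Y\sim\gamma_{p_2,\theta}$ for some
$\theta\in\V$ and $p_1,p_2>n/r-1$.
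\end{thm}

\begin{proof}
The map \eqref{inverse} factors as $(u,v)\mapsto(x,v)\mapsto(x,v-x)$, so its Jacobian is
$J(v)=|\Det\PP(v^{1/2})|$, a function of $v$ alone. Thus $(U,V)$ has the density $J(v)f_X(x)f_Y(y)$,
and independence gives
\begin{equation}\label{dens}
 J(v)f_X(x)f_Y(y)=f_U(u)f_V(v)\qquad\text{almost everywhere.}
\end{equation}
The left-hand side is positive, so $f_U$ and $f_V$ can be chosen finite and positive on $\D$ and
$\V$. The functions $a=\ln f_X$, $b=\ln f_Y$, $c=\ln(f_V/J)$ and $d=\ln f_U$ then satisfy \eqref{OB}
almost everywhere. Apply Lemma \ref{smooth} and Theorem \ref{diff}, and put $\theta=-\lambda$ and
$p_i=k_i+n/r$. For almost all $x\in\V$,
\[
 f_X(x)=(\det x)^{p_1-n/r}\exp(C_1-\langle\theta,x\rangle),\qquad
 f_Y(x)=(\det x)^{p_2-n/r}\exp(C_2-\langle\theta,x\rangle).
\]

It remains to locate the parameters. Let $\theta_0$ be the least eigenvalue of $\theta$, and let
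$t>\max(0,-\theta_0)$. Then $\theta+te\in\V$. Since $\langle e,x\rangle>0$ on $\V$ and the densities
have integral $1$, we have $I_{p_i}(\theta+te)\le\exp(-C_i)$. By (J3), $p_i>n/r-1\ge0$, and
$\det(\theta+te)^{-p_i}$ is bounded in $t$. If $\theta_0\le0$, this expression would tend to infinity
as $t\downarrow-\theta_0$. Hence $\theta_0>0$, that is, $\theta\in\V$.
\end{proof}

We close with a complement, which is not used above. On the half-line, the positivity assumption in
the functional equation was removed by Lajk\'o and M\'esz\'aros \cite{LajMes12}.

\begin{cor}
Theorem \ref{main} remains true if the densities of $X$ and $Y$ are not assumed to be strictly
positive.
\end{cor}

\begin{proof}
It suffices to show that $A=\{f_X>0\}$ and $B=\{f_Y>0\}$ have full measure in $\V$. Equation
\eqref{dens} still holds, and we take $f_V=f_X*f_Y$. Put $S=\{f_U>0\}$ and
$T=\{f_V>0\}=\{1_A*1_B>0\}$. The set $T$ is nonempty, and it is open because $1_A*1_B$ is an
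increasing limit of continuous functions. By Steinhaus's theorem, $S\cap(S+z)$ has positive measure
for all $z$ in some neighbourhood $W$ of $0$.

By \eqref{dens}, almost every $v\in T$ has the property that, for almost all $u\in S$,
\begin{equation}\label{good}
 \PP(v^{1/2})u\in A\qquad\text{and}\qquad\PP(v^{1/2})(e-u)\in B .
\end{equation}
Take such a $v$ and any $z\in W$. For almost all $u\in S\cap(S+z)$, the points $\PP(v^{1/2})u$ and
$\PP(v^{1/2})(e-u+z)$ lie in $A$ and $B$ respectively, and their sum is $v+\PP(v^{1/2})z$. Hence
$v+\PP(v^{1/2})W\subset T$. If $v_0\in\V$ lies in the closure of $T$, we can choose such a $v$ so
close to $v_0$ that $\PP(v^{-1/2})(v_0-v)\in W$, and then $v_0\in T$. So $T$ is open and closed in
$\V$, whence $T=\V$.

By Fubini's theorem there is now a $u\in S$ for which \eqref{good} holds for almost all $v\in\V$. By
Lemma \ref{coord}, both $v\mapsto\PP(v^{1/2})u$ and $v\mapsto\PP(v^{1/2})(e-u)$ are diffeomorphisms
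of $\V$ onto itself. Therefore $A$ and $B$ have full measure.
\end{proof}

\end{document}
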